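\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\I}{\mathcal I}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\title{The Long-Horizon Cost of Hidden Risk Types\\ in Mean--Variance Insurance Menus}
\author{Claude}
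\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much a monopolistic insurer must lose, over a long horizon, by not knowing the customer's claim-size distribution in the compound Poisson mean--variance model of Han and Li (2026). We keep the premium rate constant but let the coverage depend on earlier claims. Claims are observed, both parties commit to a contract that specifies the coverage, and the types form a smooth one-parameter family satisfying moment conditions. Let $n$ be the expected number of claims. Outside a degenerate case, menus that ignore the claims history lose at least a constant multiple of $n$ relative to full information. We show that the smallest total loss converges to a finite constant when the insurer is risk averse, and is asymptotic to a constant times $\sqrt{n/\log n}$ when she is risk neutral. Both constants are explicit in terms of the Fisher information, and each comes from a lower bound for all menus and a matching construction. Under strict first-order stochastic dominance, we also show that the excess-of-loss outcome of any smooth positive loading schedule, even an increasing one, is reproduced for large $n$ by a truthful menu, with an error in terminal wealth that is bounded in mean square.

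\medskip\noindent
\textbf{Keywords:} information asymmetry; mean--variance criterion; menu of contracts; claims history; Fisher information.
\end{abstract}

\section{Introduction}

A policyholder often knows more about the size of his likely claims than his insurer does. Since \citet{RS76} and \citet{S77}, the standard response has been a menu of contracts from which each customer selects his own. Self-selection has a price, because the insurer must withhold some coverage and concede some rent. For a monopolist, this trade-off and the underlying incentive constraints are studied by \citet{CS12}, \citet{GMSZ23} and \citet{AG26}, among others.

\citet{HLL26} and \citet{HL26} study menus in continuous time, under the mean--variance (MV) criterion, for the variance and the expected-value premium principles respectively. In the latter paper, claims follow a compound Poisson process and the claim-size distribution may be hidden. Coverage is then restricted to the excess-of-loss form, and truth-telling forces the risk loading to solve an ordinary differential equation (ODE). A solution is shown to exist when the interval of types is short enough, and it gives lower loadings to higher risks. Although claims arrive over time, the coverage in these menus never depends on earlier claims.

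It is an old idea that the claims record can replace other screening devices. \citet{D83} and \citet{DL85} recover the full-information allocation with an infinite horizon and no discounting, using statistical tests of the kind developed for moral hazard by \citet{RY83}. \citet{CH87} treat finite horizons, and \citet{DFM23} survey the subject. When the agent is risk neutral, correlated signals can remove his rent; see \citet{RiS88} and \citet{MR92}. The closest results on rates that we know are those of \citet{FII23,FII24}. The first paper finds exponential convergence to the first best under moral hazard with finitely many actions. The second finds a gap of order $\sqrt{\log n/n}$ for a seller who observes $n$ signals about a buyer before making her offer.

These results do not say how far the menus of \citet{HL26} can be improved. A long-run average ignores every loss that is sublinear in the horizon. With a continuum of types and about $n$ claims, a customer can misreport by less than $n^{-1/2}$, which no test detects reliably. Moreover, penalties are limited by the coverage that can be withdrawn, and they expose an honest, risk-averse customer to noise.

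In this paper, we answer the question for long horizons. We retain the constant premium rate and the requirement that each indemnity lie between zero and the claim, and we allow the coverage to depend on the past. Let $\LL_n^*$ be the smallest shortfall of the insurer's \emph{total} utility from the full-information first best when $n$ claims are expected. Write $\gamma$ and $\gamma_I$ for the risk aversions of the customer and the insurer, and $G$ for the prior. Let $\mu$, $m$ and $\I$ be the mean, second moment and Fisher information of a claim, as functions of the type, and put
\begin{equation}\label{eq:ab}
\alpha=\frac{\gamma_I}{\gamma+\gamma_I},\qquad
b=(1-\alpha)\mu'+\frac{1-\alpha^2}{2}(\gamma m)',\qquad
J=m\I+(\mu')^2 .
\end{equation}
Under the smoothness and moment conditions of Assumption \ref{ass}, Theorems \ref{thm:RA} and \ref{thm:RN} show that
\begin{align*}
\LL_n^*&\longrightarrow\int\frac{(\gamma+\gamma_I)\,b^2}{2\gamma^2\alpha^2J}\dd G&&\text{if }\gamma_I>0,\\
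\sqrt{\frac{3\log n}{n}}\;\LL_n^*&\longrightarrow\int\frac{|b|}{\sqrt{\I}}\dd G&&\text{if }\gamma_I=0 .
\end{align*}
The compact interval of types may have any length, and $\gamma$ may depend on the type. By contrast, unless $b\equiv0$, every menu that ignores the history loses at least a constant multiple of $n$, whatever its premium principle and form of coverage.

Thus, in the case $\gamma_I>0$ considered by \citet{HL26}, the whole cost of private information stays bounded as the horizon grows. The insurer's own risk aversion is what keeps it bounded. It leaves the customer with a share of the risk, and a small change in that share is a strong deterrent. The construction also shows that decreasing loadings are a consequence of ignoring the history: under strict first-order stochastic dominance, every smooth positive loading schedule can be reproduced truthfully up to a bounded error (Corollary \ref{cor:loading}).

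Our results are asymptotic and concern the MV criterion. Our constructions also require commitment, observed claims, and contracts that specify the coverage, so that the customer cannot redesign it after reporting.

Section \ref{sec:2} sets up the model and proves the inequality behind the lower bounds. Sections \ref{sec:3} and \ref{sec:4} treat the risk-averse and the risk-neutral insurer. Section \ref{sec:5} evaluates the results for exponential claims, and Section \ref{sec:6} closes with open questions.

\section{Mean--variance framework}\label{sec:2}

Claims occur at the times $T_i$ of a Poisson process with intensity $\lambda$ on $[0,T]$, and $n=\lambda T\ge1$. The customer's type $\theta\in\Theta=[\theta_L,\theta_H]$ is private, and its distribution $G$ has a continuous density $g>0$. Under $\PP_\theta$, the claim sizes $Y_i$ are independent of the claim times and i.i.d.\ with density $f(y;\theta)$ and distribution function $F(y;\theta)$. The customer's risk aversion is $\gamma(\theta)$, and the insurer's is $\gamma_I\ge0$. With $s_\theta=\partial_\theta\log f(\cdot\,;\theta)$, we write
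\[
S=\sum_{T_i\le T}Y_i,\quad \Lambda_\theta=\sum_{T_i\le T}s_\theta(Y_i),\quad
\mu(\theta)=\E_\theta[Y],\quad m(\theta)=\E_\theta[Y^2],\quad \I(\theta)=\E_\theta[s_\theta(Y)^2].
\]
We often omit the argument $Y$ inside an expectation.

\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] The densities are positive on a common set $\mathcal Y\subset(0,\infty)$ and vanish elsewhere. On $\mathcal Y$, the function $\log f$ is $C^3$ in $\theta$, with $|\partial_\theta^j\log f(y;\theta)|\le B(y)$ for $j=1,2,3$.
\item[(ii)] $\sup_\theta\E_\theta[Y^6+e^{a_0B(Y)}]<\infty$ for some $a_0>0$.
\item[(iii)] $\mu'>0$ on $\Theta$, and $\gamma$ is positive and $C^2$.
\end{itemize}
\end{assumption}

The assumption covers exponential, gamma and lognormal scale families, and the Pareto family with shape $1/\theta$ when $0<\theta_L<\theta_H<1/6$. It excludes families whose support moves with $\theta$.

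Throughout, $c$ and $C$ are positive constants that may change from line to line. They, and all $O(\cdot)$ and $o(\cdot)$ terms, are uniform in the true and reported types. A tilde denotes centering, $\widetilde Z=Z-\E_\theta[Z]$.

We record two consequences of Assumption \ref{ass}. First, $f(y;\theta)\le f(y;\theta_0)e^{|\theta-\theta_0|B(y)}$. Covering $\Theta$ by finitely many short intervals and applying H\"older's inequality gives
\begin{equation}\label{eq:dom}
\int(1+y^5)(1+B(y))^j\sup_\theta f(y;\theta)\dd y<\infty\qquad\text{for every }j.
\end{equation}
After conditioning on the number of claims, we may therefore differentiate expectations. For any function $Z$ of the history with $|Z|\le C(1+S)^2$,
\begin{equation}\label{eq:score}
\partial_\theta\E_\theta[Z]=\E_\theta[Z\Lambda_\theta].
\end{equation}
Likewise $\E_\theta[s_\theta]=0$ and $\E_\theta[Ys_\theta]=\mu'$, so $\I$ is positive and continuous.

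Second, the joint cumulant of sums $Z_j=\sum_i\psi_j(T_i,Y_i)$ is $\lambda\int_0^T\E_\theta[\prod_j\psi_j(t,Y)]\dd t$. Hence $\|\widetilde Z_j\|_6=O(\sqrt n)$ if $|\psi_j|\le C(y+B(y))$. If the $\psi_j$ do not depend on time, then also
\begin{equation}\label{eq:prod}
\Var_\theta(\widetilde Z_1\widetilde Z_2)=n^2\big(\E_\theta[\psi_1^2]\,\E_\theta[\psi_2^2]+\E_\theta[\psi_1\psi_2]^2\big)+n\,\E_\theta[\psi_1^2\psi_2^2].
\end{equation}

A \emph{contract} $(p,l)$ consists of a deterministic premium $p$, paid at the rate $p/T$, and a coverage function $0\le l(t,y)\le y$ that is predictable with respect to the claims history. It is \emph{static} if $l$ is deterministic. With total indemnity $L=\sum_il(T_i,Y_i)$, the MV gains of the customer and the insurer over no trade are
\begin{align*}
U(\theta;p,l)&=\E_\theta[L]-p+\frac{\gamma(\theta)}2\big(\Var_\theta(S)-\Var_\theta(S-L)\big),\\
\Pi(\theta;p,l)&=p-\E_\theta[L]-\frac{\gamma_I}2\Var_\theta(L).
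\end{align*}
A \emph{menu} is a measurable family of contracts $(p_r,l_r)$ indexed by the report $r\in\Theta$. The null contract is allowed. We write $U(\theta;r)=U(\theta;p_r,l_r)$ and $U(\theta)=U(\theta;\theta)$.

\begin{problem}[Insurer's problem]\label{prob}
Maximize $\int\Pi(\theta;p_\theta,l_\theta)\dd G(\theta)$ over all \emph{truthful} menus, that is, menus with
\[
U(\theta)\ge\max\{0,\,U(\theta;r)\}\qquad\text{for all }\theta,r\in\Theta .
\]
\end{problem}

This is the form of truth-telling in \citet[Theorem 4.3(4)]{HL26}. The customer decides only at time zero, so time inconsistency does not arise. A schedule that remains truthful when the customer chooses his coverage after reporting induces a truthful menu in our sense. Our lower bounds therefore apply to such schedules too.

For the contract of type $\theta$, put $D=(1-\alpha(\theta))S-L$ and $v(\theta)=\sqrt{\Var_\theta(D)}$. Completing the square gives
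\[
U+\Pi=\gamma\Cov_\theta(S,L)-\frac{\gamma+\gamma_I}{2}\Var_\theta(L)=\frac{n\gamma^2m}{2(\gamma+\gamma_I)}-\frac{\gamma+\gamma_I}2v^2 .
\]
An informed insurer would sell the quota share $l=(1-\alpha)y$ at the customer's reservation price, and would earn the first term on the right. Problem \ref{prob} thus amounts to minimizing the \emph{loss}
\begin{equation}\label{eq:loss}
\LL=\int\Big(U(\theta)+\frac{\gamma(\theta)+\gamma_I}{2}v(\theta)^2\Big)\dd G(\theta).
\end{equation}
We denote its infimum over truthful menus by $\LL_n^*$.

The following is a uniform form of Cram\'er's classical moderate deviation estimate.

\begin{lemma}\label{lem:tail}
Let $W$ be a centered compound Poisson variable with Poisson parameter $\nu\in[n/2,n]$, whose jumps $Z$ satisfy $\E[e^{a_0|Z|}]\le C$ and $\E[Z^2]\ge c$. Let $\sigma^2=\Var(W)$. For fixed $\rho>0$ and $j\in\{0,1,2\}$, uniformly over such $W$,
\[
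\E\big[|W|^j;\ \pm W>\sigma\sqrt{\rho\log n}\,\big]=n^{(j-\rho)/2+o(1)} .
\]
\end{lemma}

\begin{proof}
By symmetry, take the plus sign. For $|x|=O(\sqrt{\log n})$, the function $\log\E[e^{xW/\sigma}]=\nu\E[e^{xZ/\sigma}-1-xZ/\sigma]$ equals $x^2/2+o(1)$, and its first two derivatives are $x+o(1)$ and $1+o(1)$. Let $x=\sqrt{\rho\log n}$. The upper bound follows from $w^j\le x^je^{x(w-x)}$ for $w>x\ge2$.

Under the measure tilted by $e^{(x+2)W/\sigma}$, Chebyshev's inequality places $W/\sigma$ in $(x,x+4)$ with probability at least $1/2$. Hence $\PP(W>\sigma x)\ge\frac12e^{(x+2)^2/2-(x+2)(x+4)+o(1)}=n^{-\rho/2+o(1)}$, which gives the lower bound.
\end{proof}

The next lemma combines the envelope argument \citep{MS02} with an integration by parts in the parameter, as in the van Trees inequality \citep{GL95}.

\begin{lemma}\label{lem:env}
For every truthful menu, $U$ is Lipschitz and, for almost every $\theta$,
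\begin{equation}\label{eq:env}
nb-U'=\E_\theta[\widetilde D\Lambda_\theta]+\gamma\alpha\,\E_\theta[\widetilde D\widetilde S\Lambda_\theta]+\frac\gamma2\E_\theta[\widetilde D^2\Lambda_\theta]+\gamma'\alpha\,\E_\theta[\widetilde D\widetilde S]+\frac{\gamma'}2v^2 .
\end{equation}
Moreover, for fixed $\rho>3$ and $\varphi\in C_c^1(\theta_L,\theta_H)$, uniformly over truthful menus,
\begin{equation}\label{eq:key}
\int\varphi b\dd\theta\le\int|\varphi|\Big(\gamma\alpha\sqrt J\,v+\sqrt{\frac{\rho\,\I\log n}{n}}\;\frac\gamma2v^2\Big)\dd\theta+C\Big(\frac{\LL}{n}+\sqrt{\frac{\LL}{n}}\Big)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:score}, $\partial_\theta\Cov_\theta(Z_1,Z_2)=\E_\theta[\widetilde Z_1\widetilde Z_2\Lambda_\theta]$ whenever $|Z_j|\le S$. The Cauchy--Schwarz inequality then gives, for every contract,
\begin{equation}\label{eq:lip}
|\partial_\theta U(\theta;p,l)|+|\partial_\theta\Var_\theta(S-L)|\le Cn^{5/2}.
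\end{equation}
So $U=\max_rU(\cdot\,;r)$ is Lipschitz, and $U'(r)=\partial_\theta U(\theta;r)|_{\theta=r}$ at every interior point of differentiability. With $\alpha=\alpha(r)$ and $D$ held fixed, $S-L=\alpha S+D$ and
\[
U(\theta;r)=n\Big((1-\alpha)\mu(\theta)+\frac{1-\alpha^2}{2}\gamma(\theta)m(\theta)\Big)-p_r-\E_\theta[D]-\gamma(\theta)\alpha\Cov_\theta(S,D)-\frac{\gamma(\theta)}2\Var_\theta(D).
\]
Differentiating at $\theta=r$ proves \eqref{eq:env}.

The first and fourth terms on the right of \eqref{eq:env} are $O(\sqrt n\,v)$, and the fifth is $O(v^2)$. By \eqref{eq:prod}, $\Var_\theta(\widetilde S\Lambda_\theta)=n^2J+O(n)$. The second term is therefore at most $(\gamma\alpha n\sqrt J+C)v$ in absolute value. For the third, let $z=\sqrt{\rho n\I\log n}$. Since $|D|\le S$, we have $|\widetilde D|\le2n\mu+|\widetilde S|$, and so
\[
\E_\theta[\widetilde D^2|\Lambda_\theta|]\le zv^2+8n^2\mu^2\,\E_\theta[|\Lambda_\theta|;|\Lambda_\theta|>z]+2\|\widetilde S\|_4^2\;\E_\theta[\Lambda_\theta^2;|\Lambda_\theta|>z]^{1/2}.
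\]
By Lemma \ref{lem:tail}, the last two terms are at most $n^{(5-\rho)/2+o(1)}$ and $n^{(6-\rho)/4+o(1)}$, and both are $o(n)$.

Now multiply \eqref{eq:env} by $\varphi/n$ and integrate. Since $U\ge0$ and $g\ge c$, we have $|\int\varphi U'|=|\int\varphi'U|\le C\LL$, $\int v^2\le C\LL$ and $\int v\le C\sqrt{\LL}$. This gives \eqref{eq:key}.
\end{proof}

\begin{proposition}\label{prop:static}
Under Assumption \ref{ass}, if $b\not\equiv0$, there is $c>0$ such that every truthful menu of static contracts has $\LL\ge cn$.
\end{proposition}

\begin{proof}
Here $D=\sum_i\psi(T_i,Y_i)$ with deterministic $|\psi|\le y$, and $v^2=\lambda\int_0^T\E_\theta[\psi^2]\dd t\le nm$. The expectations in the second and third terms of \eqref{eq:env} are the cumulants $\lambda\int_0^T\E_\theta[\psi Ys_\theta]\dd t$ and $\lambda\int_0^T\E_\theta[\psi^2s_\theta]\dd t$. By the Cauchy--Schwarz inequality, all five terms are $O(\sqrt n\,v)$. Integrating as above gives $\int\varphi b\le C(\LL/n+\sqrt{\LL/n})$. Choose $\varphi$ with $\int\varphi b>0$.
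\end{proof}

We have $b>0$ whenever $\gamma m$ is nondecreasing. This holds, for instance, if claims increase stochastically in $\theta$ and $\gamma$ is nondecreasing.

\section{Risk-averse insurer}\label{sec:3}

\subsection{Modelling}

We start from a static menu that the insurer would like to offer but that need not be truthful. It gives report $r$ the coverage $0\le h_0(y)\le y$ at the premium $n(\E_r[h_0]+q_r)$. We also use two auxiliary statistics $h_1(y)$ and $h_2(y)$. The functions $h=(h_0,h_1,h_2)$ depend measurably on $r$, which we suppress. An honest customer would gain $nu(r)$, where
\[
u(r)=\frac{\gamma(r)}2\E_r[2Yh_0-h_0^2]-q_r .
\]

\begin{definition}\label{def:target}
These data form a \emph{regular target} if there are $c,C>0$ such that, for all $\theta,r\in\Theta$:
\begin{itemize}
\item[(a)] $u$ is nonnegative and $C^2$, and $q_r\ge c$;
\item[(b)] $\partial_\theta\E_\theta[h_0]\ge c$ and $\E_\theta[h_0(Y-h_0)]\ge c$;
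\item[(c)] $|h_1|+|h_2|\le C\min\{h_0,\,y-h_0\}$, and
\[
\Delta(r):=\E_r[h_1s_r]\,\E_r[(Y-h_0)h_2]+\E_r[h_2s_r]\,\E_r[(Y-h_0)h_1]\ge c .
\]
\end{itemize}
\end{definition}

The target violates the first-order condition for truth-telling by $nb_0(r)$, and the correction will have size $\kappa(r)$, where
\[
b_0(r)=\partial_\theta\,\E_\theta\Big[h_0+\frac{\gamma(\theta)}2(2Yh_0-h_0^2)\Big]\Big|_{\theta=r}-u'(r),\qquad
\kappa(r)=\frac{b_0(r)}{\gamma(r)\Delta(r)} .
\]
Let $\tau_\eps(z)=\eps\tanh(z/\eps)$. For parameters $\eps,\eta>0$ and $\kappa\in\mathbb R$, and for $x=(x_0,x_1,x_2)$, define
\[
A(x)=x_0-\kappa\,\tau_\eta(x_1)\tau_\eta(x_2),\qquad\Psi=\tau_\eps\circ A,\qquad X(t)=\frac1n\sum_{T_i\le t}h(Y_i)-\E_r[h].
\]
The coverage offered to report $r$ is
\begin{equation}\label{eq:contract}
l(t,y)=n\Big[\Psi\Big(X(t-)+\frac{h(y)}n\Big)-\Psi\big(X(t-)\big)\Big].
\end{equation}
The indemnities telescope to $L=n\Psi(X(T))-n\Psi(X(0))$. The product term in $A$ will repair the first-order condition, and the outer function $\tau_\eps$ will deter all remaining misreports.

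\subsection{Verification theorem}

We need a version of the delta method that can be differentiated twice in the type.

\begin{lemma}\label{lem:delta}
Let $h:\mathcal Y\to\mathbb R^d$ satisfy $|h(y)|\le Cy$. Let $X=x^0+n^{-1}\sum_ih(Y_i)$ and $x(\theta)=\E_\theta[X]$. Let $\Phi_1,\Phi_2$ be smooth, with bounded derivatives of each positive order. Then
\[
\E_\theta[\Phi_1(X)]\to\Phi_1(x(\theta)),\qquad
n\Cov_\theta(\Phi_1(X),\Phi_2(X))\to\E_\theta\Big[\prod_{j=1}^2\nabla\Phi_j(x(\theta))\cdot h\Big]
\]
in $C^2(\Theta)$, uniformly over all $x^0$ and all $h,\Phi_1,\Phi_2$ obeying the same bounds.
\end{lemma}

\begin{proof}
Uniform convergence follows from Taylor's formula and $\|X-x(\theta)\|_4=O(n^{-1/2})$. The limits have three bounded derivatives by \eqref{eq:dom}. By the interpolation inequality $\|e\|_{C^2}\le C\|e\|_{C^0}^{1/3}\|e\|_{C^3}^{2/3}$, it suffices to bound three derivatives of the left sides uniformly in $n$.

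Put $\nabla_y\Phi(x)=n[\Phi(x+h(y)/n)-\Phi(x)]$, and
\[
\mathcal A\Phi=\int\nabla_y\Phi\;\partial_\theta f\dd y,\qquad
\mathcal B(\Phi_1,\Phi_2)=\int\nabla_y\Phi_1\,\nabla_y\Phi_2\;\partial_\theta f\dd y .
\]
The Mecke formula \citep[Theorem 4.1]{LP17} states that a Poisson process $\omega$ with intensity measure $\nu$ satisfies $\E\sum_{a\in\omega}\phi(a,\omega)=\int\E[\phi(a,\omega\cup\{a\})]\,\nu(\mathrm da)$ for integrable $\phi$. Apply it to \eqref{eq:score}, and use $\int\partial_\theta f\dd y=0$ and $\mathcal A(\Phi_1\Phi_2)=\Phi_1\mathcal A\Phi_2+\Phi_2\mathcal A\Phi_1+n^{-1}\mathcal B(\Phi_1,\Phi_2)$. With all functions evaluated at $X$, we obtain
\begin{align*}
\partial_\theta\E_\theta[\Phi_1]&=\E_\theta[\mathcal A\Phi_1],\\
\partial_\theta\,n\Cov_\theta(\Phi_1,\Phi_2)&=n\Cov_\theta(\mathcal A\Phi_1,\Phi_2)+n\Cov_\theta(\Phi_1,\mathcal A\Phi_2)+\E_\theta[\mathcal B(\Phi_1,\Phi_2)].
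\end{align*}
The function $\nabla_y\Phi_j$ and each of its $x$-derivatives are $O(y)$, uniformly in $n$. By \eqref{eq:dom}, the functions $\mathcal A\Phi_j$ and $\mathcal B(\Phi_1,\Phi_2)$ and their $x$-derivatives are uniformly bounded. The same holds with $\partial_\theta^2f$ or $\partial_\theta^3f$ in place of $\partial_\theta f$.

We may thus iterate the two identities. Each of the first three derivatives is a finite sum of expectations of bounded functions and terms $n\Cov_\theta(\Phi,\Phi^*)$ with bounded gradients. Such a term is at most $\|\nabla\Phi\|_\infty\|\nabla\Phi^*\|_\infty\E_\theta[|h|^2]$ in absolute value.
\end{proof}

\begin{theorem}\label{thm:ver}
Let Assumption \ref{ass} hold and fix a regular target. For all large $n$ there is a menu of contracts of the form \eqref{eq:contract} with the following properties.

(1) The menu is truthful, with $U(\theta)=nu(\theta)$ and $U(\theta;r)\le U(\theta)-cn(\theta-r)^2$.

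(2) The net payment $L-p$ for report $r$ differs from that of the target by a variable $Z_r$ with $\E_r[Z_r^2]\le C$. Uniformly in $r$,
\[
\Var_r(Z_r)\to\kappa(r)^2\big(\E_r[h_1^2]\,\E_r[h_2^2]+\E_r[h_1h_2]^2\big).
\]

(3) The insurer's utility from each type differs by $O(1)$ from what the target would give her under honest reporting.
\end{theorem}

\begin{proof}
(1) We proceed in four steps. Let $\bar\kappa=1+\sup_r|\kappa(r)|$, which is finite, and consider $|\kappa|\le\bar\kappa$. Write
\[
x(\theta)=\E_\theta[h]-\E_r[h],\qquad z(\theta)=A(x(\theta)),\qquad w_\theta(y)=\nabla A(x(\theta))\cdot h(y).
\]

\emph{Step 1: admissibility.} For every $x$, we have $|\nabla A(x)\cdot h-h_0|\le\bar\kappa\eta(|h_1|+|h_2|)$. Also $z'(\theta)=\E_\theta[w_\theta s_\theta]=\partial_\theta\E_\theta[h_0]+O(\eta)$ and $z(r)=0$. By (b) and (c), we can fix $\eta$ so small that
\begin{equation}\label{eq:eta}
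|\nabla A(x)\cdot h-h_0|\le\tfrac12\min\{h_0,y-h_0\},\qquad|z(\theta)|\ge c|\theta-r| .
\end{equation}
Since $0\le\tau_\eps'\le1$, it follows that $0\le\nabla\Psi(x)\cdot h(y)\le y$. By the mean value theorem, \eqref{eq:contract} satisfies $0\le l\le y$. Moreover, $\E_\theta[w_\theta(Y-w_\theta)]\ge\frac14\E_\theta[h_0(Y-h_0)]\ge c$.

\emph{Step 2: the limiting gain.} Let $\Gamma_n(\theta)=U(\theta;p,l)/n-u(\theta)$, with $p$ chosen so that $\Gamma_n(r)=0$. Up to a constant, $U(\theta;p,l)/n$ equals
\[
\E_\theta[\Psi(X(T))]+\frac{\gamma(\theta)}2\Big(2n\Cov_\theta\big(S/n,\Psi(X(T))\big)-n\Var_\theta\big(\Psi(X(T))\big)\Big).
\]
Apply Lemma \ref{lem:delta} with $S/n$ as a fourth coordinate. For fixed $\eps$, the function $\Gamma_n$ converges in $C^2$, uniformly in $r$ and $\kappa$, to
\[
\Gamma(\theta)=\tau_\eps(z(\theta))+Q\big(\theta,\tau_\eps'(z(\theta))\big)-q_r-u(\theta),\qquad
Q(\theta,k)=\frac{\gamma(\theta)}2\E_\theta[2kYw_\theta-k^2w_\theta^2].
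\]
At $\theta=r$ we have $w_r=h_0$ and $\partial_\theta w_\theta=-\kappa(\E_r[h_2s_r]h_1+\E_r[h_1s_r]h_2)$. Since $\tau_\eps'(0)=1$ and $\tau_\eps''(0)=0$,
\begin{equation}\label{eq:slope}
\Gamma(r)=0,\qquad\Gamma'(r)=b_0(r)-\kappa\gamma(r)\Delta(r).
\end{equation}

\emph{Step 3: all misreports in the limit.} Take $\kappa=\kappa(r)$, and write $z=z(\theta)$ and $k=\tau_\eps'(z)=1-\tanh^2(z/\eps)$. Then
\[
\Gamma(\theta)=\big[z+Q(\theta,1)-q_r-u(\theta)\big]+\big[\tau_\eps(z)-z\big]-\big[Q(\theta,1)-Q(\theta,k)\big].
\]
The first bracket does not involve $\eps$. It vanishes at $r$ together with its derivative, and its second derivative is bounded. By \eqref{eq:eta}, it is at most $C_1z^2$. The second bracket is at most $|z|^3/(3\eps^2)$. The third equals
\[
\frac\gamma2(1-k)\,\E_\theta\big[w_\theta(2Y-(1+k)w_\theta)\big]\ge\gamma(1-k)\,\E_\theta[w_\theta(Y-w_\theta)]\ge c_1\tanh^2(z/\eps).
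\]
The constants $C_1$ and $c_1$ do not depend on $\eps$.

Let $q=\inf_rq_r$, and choose $M$ with $(1-\tanh^2M)\max(\gamma m)\le q/4$. If $|z|\le M\eps$, then
\[
\Gamma(\theta)\le z^2\Big(C_1+\frac{M}{3\eps}-\frac{c_1\tanh^2M}{M^2\eps^2}\Big).
\]
Fix $\eps\le q/4$ so small that the last factor is at most $-1$. If $|z|>M\eps$, the bounds $Q(\theta,k)\le k\gamma m$ and $u\ge0$ give $\Gamma(\theta)\le\eps+q/4-q\le-q/2$. Thus $\Gamma(\theta)\le-c(\theta-r)^2$ on all of $\Theta$.

\emph{Step 4: finite $n$.} The number $\Gamma_n'(r)$ is continuous in $\kappa$ and measurable in $r$. By \eqref{eq:slope}, for large $n$ it has a zero in $[-\bar\kappa,\bar\kappa]$. The smallest zero $\kappa_n(r)$ is measurable and converges uniformly to $\kappa(r)$. We use it in the contract.

As an element of $C^2(\Theta)$, the function $\Gamma$ is uniformly Lipschitz in $\kappa$. So the difference between $\Gamma_n$, taken at $\kappa_n(r)$, and $\Gamma$, taken at $\kappa(r)$, has second derivative $o(1)$. Its value and slope at $r$ are zero. Hence $\Gamma_n(\theta)\le-c(\theta-r)^2$ for large $n$, which proves (1).

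(2) We have $\Psi(x)=x_0-\kappa_nx_1x_2+O(|x|^3)$ on $\mathbb R^3$, and $X=X(T)$ is centered under $\PP_r$. Therefore
\[
Z_r=\text{constant}-\kappa_n\,nX_1X_2+R_r,\qquad\|R_r\|_2\le Cn\|X\|_6^3=O(n^{-1/2}).
\]
The limit of the variance follows from \eqref{eq:prod}. For $|\psi(y)|\le y$, the cumulant formula gives
\begin{equation}\label{eq:cov}
\Cov_r\Big(\sum_i\psi(Y_i),Z_r\Big)=-\kappa_n\E_r[\psi h_1h_2]+O(1)=O(1).
\end{equation}
Let $L^0=\sum_ih_0(Y_i)$. Type $r$ gains $nu(r)$ from both the contract and the target, so
\[
\E_r[Z_r]+\gamma\Cov_r(S-L^0,Z_r)-\frac\gamma2\Var_r(Z_r)=0 .
\]
It follows that $\E_r[Z_r]=O(1)$.

(3) The difference is $-\E_r[Z_r]-\gamma_I\Cov_r(L^0,Z_r)-\frac{\gamma_I}2\Var_r(Z_r)$, which is bounded by (2) and \eqref{eq:cov}.
\end{proof}

\subsection{Solution of the asymptotically optimal menu}

We now take the first best as the target. The proof of Lemma \ref{lem:env} shows which statistics to use: the Cauchy--Schwarz bound on the second term of \eqref{eq:env} is tight when $D$ is affine in $\widetilde S\Lambda_\theta$.

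\begin{theorem}\label{thm:RA}
Let Assumption \ref{ass} hold and let $\gamma_I>0$. With the notation \eqref{eq:ab}, put
\[
K=\frac{(\gamma+\gamma_I)\,b^2}{2\gamma^2\alpha^2J}.
\]

(1) Every sequence of truthful menus has $\liminf_{n\to\infty}\LL\ge\int K\dd G$.

(2) There are truthful menus, not depending on $G$, for which $U\equiv0$ and the insurer's utility from type $\theta$ is, uniformly in $\theta$,
\[
\frac{n\gamma(\theta)^2m(\theta)}{2(\gamma(\theta)+\gamma_I)}-K(\theta)+o(1).
\]
Consequently $\LL_n^*\to\int K\dd G$.
\end{theorem}

\begin{proof}
(1) We may pass to a subsequence along which $\LL$ is bounded. In \eqref{eq:key}, all terms on the right except the first then tend to zero. Since
\[
|\varphi|\gamma\alpha\sqrt J\,v\le\frac{\gamma+\gamma_I}2v^2g+\frac{\varphi^2\gamma^2\alpha^2J}{2(\gamma+\gamma_I)g},
\]
we obtain
\[
\liminf\LL\ge\int\Big(\varphi b-\frac{\varphi^2\gamma^2\alpha^2J}{2(\gamma+\gamma_I)g}\Big)\dd\theta .
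\]
Let $\varphi$ tend to $(\gamma+\gamma_I)bg/(\gamma^2\alpha^2J)$ in $L^2(\Theta)$.

(2) With $\alpha$, $\gamma$ and $m$ evaluated at $r$, take
\[
h_0=(1-\alpha)y,\qquad q_r=\frac{1-\alpha^2}2\gamma m,\qquad h_1=y,\qquad h_2=\max\{-Ny,\min\{s_r(y),Ny\}\}.
\]
Then $u\equiv0$ and $b_0=b$. Since $|h_2-s_r|\le B\,\mathbf 1_{\{B>Ny\}}$, \eqref{eq:dom} shows that $h_2\to s_r$ in $L^2(\PP_r)$ as $N\to\infty$, uniformly in $r$. Therefore, uniformly in $r$,
\[
\Delta=\alpha\big(\mu'\,\E_r[Yh_2]+m\,\E_r[h_2s_r]\big)\to\alpha J,\qquad
\E_r[h_1^2]\,\E_r[h_2^2]+\E_r[h_1h_2]^2\to J .
\]
As $\alpha$ is bounded away from $0$ and $1$, the target is regular for each large $N$. The menu of Theorem \ref{thm:ver} has $U\equiv0$ and $v(r)^2=\Var_r(Z_r)$. Letting $n\to\infty$ and then $N\to\infty$, we find that $v^2\to b^2/(\gamma^2\alpha^2J)$ uniformly. It remains to let $N$ grow sufficiently slowly with $n$.
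\end{proof}

We next take as the target the outcome of the expected-value premium principle. A customer of type $r$ who faces the loading $\xi(r)$ chooses the deductible $d(r)=\xi(r)/\gamma(r)$.

\begin{corollary}\label{cor:loading}
Let Assumption \ref{ass} hold, and suppose that $\partial_\theta F(y;\theta)<0$ for all $y>0$. Let $\xi:\Theta\to(0,\infty)$ be any $C^2$ function. Then the conclusions of Theorem \ref{thm:ver} hold for the target with coverage $(y-d(r))_+$ and premium $n(1+\xi(r))\E_r[(Y-d(r))_+]$.
\end{corollary}

\begin{proof}
Write $d=d(r)$. The hypothesis on $F$ forces unbounded support, so $q_r=\xi(r)\E_r[h_0]>0$. The function $u(r)=\frac{\gamma(r)}2\E_r[(Y-d(r))_+^2]$ is nonnegative and $C^2$. Take $h_1=h_2=\min\{h_0,d\}=\min\{h_0,y-h_0\}$. Then
\[
\partial_\theta\E_\theta[h_0]=-\int_d^\infty\partial_\theta F\dd y,\quad
\E_\theta[h_0(Y-h_0)]=d\,\E_\theta[h_0],\quad
\Delta=-2d\,\E_r[h_1]\int_d^{2d}\partial_\theta F(y;r)\dd y .
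\]
These quantities are positive and continuous, so the target is regular by compactness.
\end{proof}

Thus, for long horizons and up to a bounded error, neither the ODE nor the decreasing loading of \citet[Lemma 4.1 and Proposition 4.2]{HL26} restricts the terminal wealths that can be implemented. The interval of types need not be short.

\begin{remark}
It is the net payment $L-p$, and hence terminal wealth, that is close to the target. The premium and the indemnity separately need not be. Indeed, \eqref{eq:contract} has an aggregate limit of $2\eps n$, which is below the premium, and the customer accepts it because the MV criterion is not monotone. The limit itself is inessential. Outside a bounded interval containing all values of $z$, we may replace $\tau_\eps$ by any smooth continuation with slope in $[0,1]$ and bounded derivatives. The proof is unchanged, and very large aggregate losses are then covered.
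\end{remark}

\section{Risk-neutral insurer}\label{sec:4}

\subsection{Modelling}

Now let $\gamma_I=0$. The first best is full insurance at the price $n\pi(\theta)$, where $\pi=\mu+\gamma m/2$, and $b=\pi'$. Since $\alpha=0$, the term of \eqref{eq:env} used in Section \ref{sec:3} vanishes. We use instead a rare and large penalty, in the spirit of \citet{M99} and of the review strategies of \citet{R85}.

Fix $\eps\in(0,1/4)$ with $\eps\max\pi\le\frac12\min\pi$. Split the horizon into three periods at the dates $\eps T$ and $(1-\eps)T$, and let $S_1,S_2,S_3$ be the claim totals in these periods. The contract gives full coverage until it is cancelled. An \emph{early review} cancels it at $\eps T$ on an event $A_0$ determined by the first period. A \emph{late review} cancels it at $(1-\eps)T$ on an event $A$ determined by the second period. The premium is due in either case.

Suppose first that there is only a late review, and let $P(\theta)=\PP_\theta(A)$. The retained loss is $\mathbf 1_AS_3$. Its mean plus $\gamma/2$ times its variance equals $H(\theta,P(\theta))$, where
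\[
H(\theta,P)=\eps n\pi(\theta)P+n^2\beta(\theta)P(1-P),\qquad\beta=\tfrac12\gamma\eps^2\mu^2 .
\]
For report $r$ we charge $p=n\pi(r)-H(r,P(r))$. The gain of type $\theta$ is then
\begin{equation}\label{eq:U0}
U^0(\theta)=n\big(\pi(\theta)-\pi(r)\big)+H(r,P(r))-H(\theta,P(\theta)).
\end{equation}

\subsection{Verification theorem}

\begin{theorem}\label{thm:late}
Under Assumption \ref{ass}, there is $\delta_0>0$ such that, for all large $n$ and every $r\in\Theta$, the event $A$ can be chosen with the following properties.

(1) $\displaystyle H(r,P(r))\le(1+o(1))\,\frac{|b(r)|+3\eps}{\sqrt{(1-2\eps)\I(r)}}\sqrt{\frac{n}{3\log n}}$.

(2) $U^0(\theta)\le-n(\theta-r)^2$ whenever $|\theta-r|\le\delta_0$.
\end{theorem}

\begin{proof}
(1) Let $W$ be the sum of $s_r(Y_i)$ over the second period. Put $\sigma^2=(1-2\eps)n\I(r)$ and $k=\sqrt{n\log n}$. We take $A=A_+\cup A_-$ with $A_\pm=\{\pm W>z_\pm\}$. For a parameter $|\zeta|\le\eps/2$, the thresholds $z_\pm>0$ are defined by
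\begin{equation}\label{eq:thr}
n\beta(r)\E_r[|W|;A_+]=\max\{b(r),0\}+\eps+\zeta,\qquad
n\beta(r)\E_r[|W|;A_-]=\max\{-b(r),0\}+\eps .
\end{equation}
If $W$ has an atom at a threshold, we add the part of the atom on which the first claim of the period precedes a suitable date. Then \eqref{eq:thr} is solvable for large $n$, and $\PP_r(A_+)$ is continuous in $\zeta$.

Both expectations in \eqref{eq:thr} are of exact order $1/n$. Lemma \ref{lem:tail} with $j=1$ therefore gives $z_\pm=(1+o(1))\sigma\sqrt{3\log n}$. It also shows that the values $|W|>2\sigma\sqrt{\log n}$ contribute only $o(1/n)$. Hence
\begin{equation}\label{eq:orders}
P_\pm:=\PP_r(A_\pm)\asymp\frac1{nk},\qquad k_\pm:=\E_r\big[|W|\,\big|\,A_\pm\big]\asymp k .
\end{equation}
Now $H(r,P(r))\le(1+o(1))n^2\beta(r)(P_++P_-)$ and $P_\pm\le\E_r[|W|;A_\pm]/z_\pm$. This gives (1) for every $\zeta$.

(2) By \eqref{eq:score} and the independence of the periods,
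\[
P'(r)=\E_r[W;A]=P_+k_+-P_-k_-=\frac{b(r)+\zeta}{n\beta(r)} .
\]
The derivative of $\theta\mapsto H(\theta,P(\theta))$ at $r$ is thus $n(b(r)+\zeta)+o(n)$, and it is continuous in $\zeta$. We choose $\zeta$ so that it equals $nb(r)$ exactly.

Write $\delta=\theta-r$. By \eqref{eq:U0} and (1), a sufficient condition for (2) is
\begin{equation}\label{eq:suff}
H(\theta,P(\theta))\ge C_2(n|\delta|+n/k),
\end{equation}
for a suitable constant $C_2$. If $P(\theta)\ge1/2$, then $H(\theta,P(\theta))\ge\eps n\pi(\theta)/2$, and \eqref{eq:suff} holds once $\delta_0$ is small. So assume $P(\theta)<1/2$. We distinguish two ranges, separated by a small constant $c_2$ chosen below.

\emph{Case $|\delta|\le c_2k/n$.} Let $V$ be the sum of $B(Y_i)$ over the second period. The log-likelihood ratio of $\theta$ to $r$ for that period is at least $\delta W-\delta^2V/2$. By H\"older's inequality and \eqref{eq:orders},
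\[
\E_r[V\mid A_\pm]\le\E_r[V]+\|V-\E_r[V]\|_4\,P_\pm^{-1/4}\le Cn .
\]
Jensen's inequality, conditionally on $A_\pm$, gives $\PP_\theta(A_\pm)\ge P_\pm e^{x_\pm}$ with $x_\pm=\pm k_\pm\delta-Cn\delta^2$. Fix $c_2$ so small that one of $x_+$ and $x_-$ is at least $ck|\delta|$. Using $e^x\ge1+x+\frac12\max\{x,0\}^2$ and \eqref{eq:orders}, we get
\[
P(\theta)\ge P(r)+P'(r)\delta-\frac{C\delta^2}k+\frac{ck\delta^2}n
\ge\underline P(\delta):=P(r)+P'(r)\delta+\frac{c_3k\delta^2}{n}
\]
for some $c_3>0$ and all large $n$, because $k^2/n\to\infty$.

Since $H(\theta,\cdot)$ increases on $(-\infty,1/2]$, we have $H(\theta,P(\theta))\ge H(r+\delta,\underline P(\delta))$. As a function of $\delta$, the right side has value $H(r,P(r))$ and slope $nb(r)$ at zero. In the present range, $\underline P=O(1/n)$ and $\underline P'=O(\log n/n)$. Its second derivative is therefore
\[
H_P\underline P''+H_{\theta\theta}+2H_{\theta P}\underline P'+H_{PP}(\underline P')^2=(2c_3\beta+o(1))\,nk+O(n\log n).
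\]
For large $n$ this exceeds $n(\max|\pi''|+2)$, and (2) follows from \eqref{eq:U0}.

\emph{Case $c_2k/n<|\delta|\le\delta_0$.} By symmetry, let $\delta>0$. We have $\E_\theta[s_r]=\I(r)\delta+O(\delta^2)$. So, for small $\delta_0$, we have $\E_\theta[W]\ge cn\delta$, while $\Var_\theta(W)\le Cn$. Since $z_+=O(k)$ and $\PP_\theta(A_+)<1/2$, Chebyshev's inequality forces $\delta\le Ck/n$.

Consequently $\Var_\theta(W)=(1+o(1))\sigma^2$. As $\E_\theta[W]\ge cc_2k$, there is a fixed $\rho\in(0,3)$ such that
\[
z_+-\E_\theta[W]\le\sqrt{\rho\,\Var_\theta(W)\log n}.
\]
Lemma \ref{lem:tail}, applied under $\PP_\theta$, gives $P(\theta)\ge n^{-\rho/2+o(1)}$. Hence $H(\theta,P(\theta))\ge n^2\beta(\theta)P(\theta)/2\ge n^{2-\rho/2+o(1)}$. The right side of \eqref{eq:suff} is $O(k)$ and $2-\rho/2>1/2$, so \eqref{eq:suff} holds.
\end{proof}

\subsection{Solution of the asymptotically optimal menu}

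The late review deters small misreports. The early review will deter large ones at a negligible cost.

\begin{theorem}\label{thm:RN}
Let Assumption \ref{ass} hold and let $\gamma_I=0$. Then
\[
\lim_{n\to\infty}\sqrt{\frac{3\log n}{n}}\;\LL_n^*=\int\frac{|b|}{\sqrt{\I}}\dd G .
\]
The limit is attained by menus of full-insurance contracts with two reviews, and these menus do not depend on $G$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} We may restrict attention to menus with $\LL=O(\sqrt{n/\log n})$. If $|\varphi|\le g/\sqrt{\I}$, then \eqref{eq:key} with $\alpha=0$ gives
\[
\int\varphi b\dd\theta\le\sqrt{\frac{\rho\log n}{n}}\;\LL+o(1).
\]
Let $n\to\infty$. Then let $\varphi$ tend to $\operatorname{sign}(b)\,g/\sqrt{\I}$ in $L^1(\Theta)$, and let $\rho\downarrow3$.

\emph{Upper bound.} Take $A$, $p$ and $\delta_0$ as in Theorem \ref{thm:late}. By \eqref{eq:dom} and $\mu'>0$, there are $M$ and $c_4>0$ with $\partial_\theta\E_\theta[Y\wedge M]\ge c_4$ on $\Theta$. Define
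\[
A_0=\Big\{\Big|\frac1{\eps n}\sum_{T_i\le\eps T}(Y_i\wedge M)-\E_r[Y\wedge M]\Big|>\frac{c_4\delta_0}2\Big\},\qquad P_0(\theta)=\PP_\theta(A_0).
\]
The jumps are bounded, so Chernoff's inequality gives $P_0(r)\le2e^{-cn}$, and $P_0(\theta)\ge1-2e^{-cn}$ when $|\theta-r|\ge\delta_0$.

The retained loss is $S_2+S_3$ on $A_0$ and $\mathbf 1_AS_3$ otherwise. Both variables are independent of $A_0$. By the conditional variance formula,
\[
U(\theta;r)=(1-P_0(\theta))\,U^0(\theta)+P_0(\theta)\big(\eps n\pi(\theta)-p\big)-R,\qquad0\le R\le Cn^2P_0(\theta).
\]
Since $p=n\pi(r)-o(n)$, the choice of $\eps$ gives $\eps n\pi(\theta)-p\le-cn$. We use Theorem \ref{thm:late}(2) for $|\theta-r|\le\delta_0$, and $U^0\le Cn$ otherwise. This yields
\begin{equation}\label{eq:almost}
U(\theta;r)\le-cn(\theta-r)^2\quad\text{for all }\theta,\qquad U(r;r)\ge-Cn^2e^{-cn}.
\end{equation}
The same formula gives $\frac{\gamma(r)}2\Var_r(S-L)\le H(r,P(r))+o(1)$.

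To make truth-telling exact, lower every premium by $n^{-10}$ and keep only the contracts whose $r$ lies in a finite grid of mesh $n^{-20}$. Assign to each type his favorite among them, breaking ties by the smallest $r$. By \eqref{eq:lip} and \eqref{eq:almost}, the contract of the nearest grid point gives him a positive gain. The resulting menu is therefore truthful.

By \eqref{eq:almost}, each type $\theta$ gains at most $n^{-10}$, and the contract he picks has $|\theta-r|\le Cn^{-11/2}$. By \eqref{eq:lip}, his contribution to \eqref{eq:loss} is at most $H(r,P(r))+o(1)$. Theorem \ref{thm:late}(1) now gives
\[
\limsup_{n\to\infty}\sqrt{\frac{3\log n}n}\;\LL\le\int\frac{|b|+3\eps}{\sqrt{(1-2\eps)\I}}\dd G .
\]
Finally, let $\eps$ tend to zero sufficiently slowly with $n$.
\end{proof}

The number $3$ reflects the size of the available penalty. A cancellation costs the customer an amount of order $n$, and by \eqref{eq:orders} an honest customer suffers it with probability $n^{-3/2+o(1)}$. The review must therefore be triggered about $\sqrt{3\log n}$ standard deviations from the mean.

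\begin{remark}
The proof of Lemma \ref{lem:env} needs only a bound $|D|\le C(n+S)$. Theorems \ref{thm:RA} and \ref{thm:RN} therefore remain true, with the same constants, if the insurer may also make retrospective premium adjustments bounded by a fixed multiple of $n+S$.
\end{remark}

\section{Numerical examples}\label{sec:5}

We take the exponential example of \citet[Section 5.2]{HL26}. Claims have mean $\theta$, the risk aversions are $\gamma=5$ and $\gamma_I=1$, and $\theta$ is uniform on $[1,9]$ or on $[2,8]$. Then $\alpha=1/6$, $J=3$ and $K(\theta)=(1+35\theta/3)^2$. The first best is $25\theta^2/6$ per expected claim.

We first bound the value of their menu. Under a loading $\xi\ge0$, with $x=\xi/(\gamma\theta)$, the insurer's utility per expected claim is $\theta^2e^{-x}(\gamma x-\gamma_I)$. Their ODE is $\theta\xi'=-(1+\xi)(1+x)$, which implies $\theta x'\le-x(2+x)$. Hence $\theta^2x/(2+x)$ is nonincreasing, and so it is at most $\theta_L^2$. Using $2-x\le(2+x)e^{-x}\le2$, we obtain $\theta^2xe^{-x}\le2\theta_L^2$ and $\theta^2e^{-x}\ge\theta^2-2\theta_L^2$. Every nonnegative solution of the ODE therefore satisfies
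\[
\theta^2e^{-x}(\gamma x-\gamma_I)\le2(\gamma+\gamma_I)\theta_L^2-\gamma_I\theta^2 .
\]

Under full information, the best loading is $\xi=(\gamma+\gamma_I)\theta=6\theta$, which yields $5e^{-6/5}\theta^2$. This loading increases with the type, but Corollary \ref{cor:loading} applies to it. Table \ref{tab} compares the three menus.

\begin{table}[htbp]
\centering
\begin{tabular}{lcc}
\hline
Menu & $\theta\sim\mathrm U[1,9]$ & $\theta\sim\mathrm U[2,8]$\\
\hline
Static, loading given by the ODE & at most $-18.3\,n$ & at most $20\,n$\\
Corollary \ref{cor:loading} with $\xi=6\theta$ & $45.7\,n+O(1)$ & $42.2\,n+O(1)$\\
Optimum (Theorem \ref{thm:RA}) & $126.4\,n-4246+o(1)$ & $116.7\,n-3929+o(1)$\\
\hline
\end{tabular}
\caption{The insurer's total MV gain for exponential claims. Coefficients are rounded.}
\label{tab}
\end{table}

On $[1,9]$, every static menu given by the ODE leaves the insurer worse off than not trading. In both examples, the limiting cost of private information over the whole horizon equals the first-best surplus from about 34 expected claims. For a risk-neutral insurer, $|b|/\sqrt{\I}=\theta(1+10\theta)$. Theorem \ref{thm:RN} then gives losses asymptotic to about $178\sqrt{n/\log n}$ and $165\sqrt{n/\log n}$. We have not estimated how large $n$ must be for these limits to be accurate.

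\section{Conclusion}\label{sec:6}

For smooth one-parameter families of claims, we have determined how far the menus of \citet{HL26} can be improved over long horizons. Outside the degenerate case $b\equiv0$, static menus lose a positive fraction of the first best. With history-dependent coverage, the smallest loss tends to an explicit constant for a risk-averse insurer, and grows like an explicit multiple of $\sqrt{n/\log n}$ for a risk-neutral one.

Several questions remain open. We do not know whether the same rates can be reached when the customer may redesign his coverage after reporting, or may conceal claims. It would also be useful to find the corresponding limits for monotone preferences, and to describe the transition between the two regimes when $\gamma_I$ tends to zero with $n$.

\end{document}
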